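\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\LARGE\bf A Subspace-Accelerated Federated Method with Optimal Communication Complexity for Constrained Personalized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained personalized federated learning, every agent keeps a model in a private convex set. The losses are evaluated at the average model, and deviations from that average are penalized with weights in $[\mu,\sigma]$. Ebrahimi, Burbano, and Yousefian showed that $\mathcal O(\epsilon^{-2})$ communication rounds suffice for suboptimality $\epsilon$, and $\mathcal O(\epsilon^{-1})$ for squared infeasibility $\epsilon$. Under their assumptions, we prove that the optimal number of rounds for computing an exactly feasible $\epsilon$-solution is
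\[
\Theta\Bigl(\sqrt{(\delta+\sigma)B^2/\epsilon}+\sqrt{L/\mu}\,\log\bigl(1+\sqrt{\mu B^2/\epsilon}\bigr)\Bigr).
\]
Here $L$ is the smoothness constant of the losses, $\delta\le L/2$ is their second-order dissimilarity, and $B$ bounds the initial distance to a solution. The upper bound is attained by a new local-step method that uses only stochastic gradients and local projections. It improves on the $\mathcal O(\sqrt{(L+\sigma)B^2/\epsilon})$ rounds of accelerated minibatch SGD, and it needs no similarity between the constraint sets. The lower bound holds for randomized algorithms with any number of local steps. For a fixed number of local steps, we also give upper and lower bounds that match up to a polylogarithmic factor in the number of agents.
\end{abstract}

\section{INTRODUCTION}

Agents in federated learning (FL) may face different requirements on their models, and no single model need meet them all. Ebrahimi, Burbano, and Yousefian~\cite{EBY} describe this situation by the problem
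\begin{equation}\label{P}
\min_{\bs x}\ f(\bs x)\triangleq\frac1m\sum_{i=1}^m\Bigl(f_i(\bar x)+\frac{\sigma_i}{2}\|x_i-\bar x\|^2\Bigr)
\quad\text{s.t.}\quad x_i\in X_i\subseteq\R^n,\ \ i\in[m],\tag{CP-FL}
\end{equation}
where $\bar x$ is the average of the blocks $x_i$. Only agent $i$ can sample gradients of $f_i$ or project onto $X_i$. Their method, PCE-FedAvg, penalizes the constraints and exchanges copies of all $m$ blocks. Their main theorem gives $\mathcal O(\epsilon^{-2})$ rounds for suboptimality and $\mathcal O(\epsilon^{-1})$ rounds for squared infeasibility. These bounds eventually grow with the number of local steps.

A stronger benchmark follows from classical results. Problem~\eqref{P} is a smooth convex problem on a product set, so Lan's accelerated stochastic method~\cite{Lan} can be run on it with minibatches. With large batches, it finds a feasible $\epsilon$-solution in $\mathcal O(\sqrt{(L+\sigma)B^2/\epsilon})$ rounds. This is the best guarantee for~\eqref{P} that we can derive from the literature. We ask whether local steps can beat it, and by how much.

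Without constraints, local steps replace $L$ by the dissimilarity $\delta$ of the losses. Private constraints obstruct this, because they pull the agents apart even when the losses coincide. We show that the resulting error of size $L$ can be confined to the directions in which the blocks disagree. The objective is strongly convex in exactly those directions. Our method, Subspace-Accelerated Federated Dual Averaging (SA-FedDA), uses this curvature to move $L$ into a term that is logarithmic in $1/\epsilon$.

\textbf{Related Work.}
For a shared unconstrained model, DANE~\cite{DANE} exploits similarity through gradient corrections, and Arjevani and Shamir~\cite{AS} prove a lower bound of $\Omega(\sqrt{\delta B^2/\epsilon})$ rounds for span-type methods. This bound is attained in~\cite{Kov} and by Acc-S-DANE~\cite{SDANE}, which is the closest algorithm to ours. Sharp non-accelerated rates for SCAFFOLD with stochastic gradients appear in~\cite{Tov}. Composite versions such as~\cite{Tian} use a nonsmooth term common to all agents, so they do not cover~\eqref{P}. Hanzely et al.~\cite{Han} find the optimal complexity of an unconstrained personalized problem in which $f_i$ is evaluated at $x_i$. Woodworth et al.~\cite{WBSS} settle the unconstrained stochastic problem with identical losses, up to a factor $\log^2m$.

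Several of our tools are borrowed. The outer loop is of Monteiro--Svaiter type~\cite{MS} and is driven by averaged local gradients, as in~\cite{SDANE}. The inner loop is accelerated dual averaging~\cite{Xiao}. Separating the blocks by Jensen's inequality is familiar from CoCoA~\cite{CoCoA}. Valkonen and Pock~\cite{VP} use strong convexity on a subspace to accelerate primal--dual methods. Our hard instances combine Nesterov's chain~\cite{Nes}, the odd--even splitting of~\cite{AS}, and the random rotations of~\cite{WS}. We place the chain in the constraint sets.

\textbf{Contributions.}
\begin{itemize}
\item[-] We design a method for~\eqref{P} whose iterates are exactly feasible and whose messages contain at most three vectors of $\R^n$.
\item[-] We prove a round complexity whose $\epsilon^{-1/2}$ term involves $\delta+\sigma$ in place of $L+\sigma$. It holds for arbitrary closed convex sets $X_i$ and stochastic gradients.
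\item[-] We prove a matching lower bound for randomized algorithms. This determines the communication complexity of~\eqref{P} up to absolute constants.
\end{itemize}

\textbf{Notation.}
Bold letters denote block vectors $\bs x=(x_1,\dots,x_m)$. We write $\bar x=\frac1m\sum_ix_i$ and $\bs x^\perp=(x_i-\bar x)_{i\in[m]}$. Block vectors carry the \emph{averaged} inner product $\ip{\bs x}{\bs y}=\frac1m\sum_i\ip{x_i}{y_i}$, so that $\|\bs x\|^2=\|\bar x\|^2+\|\bs x^\perp\|^2$. Gradients with respect to $\bs x$ refer to this inner product. We set $X=\prod_iX_i$ and $F=\frac1m\sum_if_i$. The projection onto $C$ is $\Pi_C$, and $f^*$ is the optimal value of~\eqref{P}. Throughout, $m\ge2$ and $0<\mu\le\sigma_i\le\sigma$.

\section{Proposed Algorithm}

Algorithm~\ref{alg:in} is the local routine. It approximately minimizes $\varphi(d)+\ip qd+\frac\lambda2\|d\|^2$ over a set $C$. Besides the approximate minimizer $d$, it returns vectors $w$ and $g$ that describe a lower model of this problem.

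\begin{algorithm}[ht]
\caption{Accelerated dual averaging, $\mathrm{ADA}(\varphi,C,q,\lambda,T)$}\label{alg:in}
\begin{algorithmic}[1]
\State $d_0=w_0=g_0=0$.
\For{$t=1,\dots,T$}
\State $b_t=\frac{2t}{T(T+1)}$, \ $\beta_t=\frac{t(t+1)}{T(T+1)}$, \ $\theta_t=\frac2{t+1}$.
\State $s_t=(1-\theta_t)d_{t-1}+\theta_tw_{t-1}$.
\State Draw a stochastic gradient $\tilde g_t$ of $\varphi$ at $s_t$, and set $g_t=g_{t-1}+b_t\tilde g_t$.
\State $w_t=\Pi_C\bigl[-\frac{g_t+\beta_tq}{\lambda(1+\beta_t)}\bigr]$, \ $d_t=(1-\theta_t)d_{t-1}+\theta_tw_t$.
\EndFor
\State \Return $(d,w,g)=(d_T,w_T,g_T)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subspace-Accelerated Federated Dual Averaging (SA-FedDA)}\label{alg:out}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bs x_0$, with $\bar x_0$ known to all agents; $\lambda>0$; integers $K,H\ge1$. Set $\bs z_0=\bs x_0$, $A_0=0$.
\For{$k=0,\dots,K-1$}
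\State Set $\gamma_k=\frac19\bigl(\lambda+\frac{L}{1+\mu A_k}\bigr)^{-1}$. Let $a_k>0$ solve $a_k^2=\gamma_k(A_k+a_k)$, and set $A_{k+1}=A_k+a_k$.
\State $\bs y_k=(A_k\bs x_k+a_k\bs z_k)/A_{k+1}$.
\State \emph{First round.} Agent $i$ computes the mean $h_i$ of $H$ stochastic gradients of $f_i$ at $\bar y_k$, and $r_i=\sigma_i(y_{i,k}-\bar y_k)$. The server returns $\bar h$ and $\bar r$.
\State Agent $i$ sets $c_i=\bar h-h_i$ and $p_i=r_i-\bar r$.
\State \emph{Second round.} Agent $i$ computes
\[
(d_i,w_i,g_i)=\mathrm{ADA}\bigl(f_i(\bar y_k+\cdot),\ X_i-y_{i,k},\ c_i+p_i,\ \lambda,\ H\bigr).
\]
\State The server returns $\bar d,\bar w,\bar g$. Agent $i$ sets $v_i=\bar g-g_i-c_i-2\lambda w_i$ and updates its block of
\[
\bs x_{k+1}=\bs y_k+\bs d,\qquad
\bar z_{k+1}=\bar z_k-a_k\bar v,\qquad
\bs z_{k+1}^\perp=\frac{(1+\mu A_k)\bs z_k^\perp+a_k(\mu\bs y_k^\perp-\bs v^\perp)}{1+\mu A_{k+1}}.
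\]
\EndFor
\State \Return $\bs x_K$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:out} is the full method. It uses $R=2K$ rounds, with $H$ stochastic gradients per agent in each round. The server only computes averages. Since $\bar v=-2\lambda\bar w$, each agent can maintain $\bar x_k,\bar y_k,\bar z_k$ and its own blocks from the messages it receives.

\noindent\textbf{History of the method.}
All oracle calls use fresh independent samples. We let $\mathcal F_k$ be generated by $\bs x_0$ and the samples drawn before iteration $k$. Then $\bs x_k,\bs y_k,\bs z_k$ are $\mathcal F_k$-measurable.

\section{Methodology}

Write $f(\bs x)=F(\bar x)+\psi(\bs x)$, where $\psi(\bs x)=\frac1{2m}\sum_i\sigma_i\|x_i-\bar x\|^2$. The vector $\bs p$ in Algorithm~\ref{alg:out} equals $\nabla\psi(\bs y_k)$, and
\begin{equation}\label{eq:psi}
\psi(\bs y+\bs d)=\psi(\bs y)+\ip{\nabla\psi(\bs y)}{\bs d}+\psi(\bs d),\qquad
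\tfrac\mu2\|\bs d^\perp\|^2\le\psi(\bs d)\le\tfrac\sigma2\|\bs d^\perp\|^2 .
\end{equation}
Agent $i$ evaluates its loss at $\bar y_k+d_i$, as if every agent moved by $d_i$. We will show that one iteration then makes the progress of a gradient step along $\bs v$. The effective stepsize is of order $1/\lambda$ for $\bar v$, and of order $1/(L+\lambda)$ for $\bs v^\perp$. To compensate for the second stepsize, we measure distances in the norms
\begin{equation}\label{eq:norm}
\|\bs u\|_k^2\triangleq\|\bar u\|^2+(1+\mu A_k)\|\bs u^\perp\|^2 ,
\end{equation}
which accumulate the curvature in~\eqref{eq:psi}. This is why $L$ is divided by $1+\mu A_k$ in $\gamma_k$.

Optimality is understood in the intermittent communication model of~\cite{WBSS}, with projections added.

\begin{definition}
An \emph{$(R,H)$-algorithm} runs for $R$ rounds. In each round, agent $i$ requests at most $H$ stochastic gradients of $f_i$ and at most $H$ projections onto $X_i$. Each query point is an arbitrary measurable function of a shared random seed, the answers given to all agents in earlier rounds, and the agent's own earlier answers in the current round. The output $\hat{\bs x}$ is a measurable function of the seed and all answers, and it must lie in $X$ almost surely. The weights $\sigma_i$ and all problem constants are known to the algorithm.
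\end{definition}

\section{Main Results}

We use the three assumptions of~\cite{EBY}, writing $L$ for their $L_f$.

\begin{assumption}\label{a1}
Each $f_i$ is convex and $L$-smooth on $\R^n$. At any point $x$, agent $i$ can draw a random vector $\tilde g$ with mean $\nabla f_i(x)$.
\end{assumption}
\begin{assumption}\label{a2}
These vectors satisfy $\E\|\tilde g-\nabla f_i(x)\|^2\le\nu^2$.
\end{assumption}
\begin{assumption}\label{a3}
The sets $X_1,\dots,X_m$ are closed, convex, and nonempty.
\end{assumption}

As in~\cite{SDANE}, let $\delta\in[0,L/2]$ be a constant such that
\begin{equation}\label{eq:delta}
\frac1m\sum_{i=1}^m\|\nabla(f_i-F)(x)-\nabla(f_i-F)(y)\|^2\le\delta^2\|x-y\|^2\qquad\text{for all }x,y .
\end{equation}
This is not an additional assumption, because $\delta=L/2$ always qualifies (Lemma~\ref{lem:delta}). For $B>0$, define
\[
\Gamma(t)\triangleq\frac{\mu B^2}{\sinh^2(t\sqrt{\mu/L})},\qquad
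R_\epsilon\triangleq\sqrt{\frac{(\delta+\sigma)B^2}{\epsilon}}+\sqrt{\frac L\mu}\,\log\Bigl(1+\sqrt{\frac{\mu B^2}{\epsilon}}\Bigr).
\]
The function $\Gamma(t)$ is at most $LB^2/t^2$, and it decays exponentially for $t\ge\sqrt{L/\mu}$.

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\bs x^*$ be a solution of~\eqref{P} with $\E\|\bs x_0-\bs x^*\|^2\le B^2$. Run Algorithm~\ref{alg:out} with
\[
\lambda=4(\delta+\sigma)+\frac{8L}{H^2}+\frac{\nu K^{3/2}}{4B\sqrt H},
\]
and put $R=2K$.

\noindent{\rm(i) \textbf{[Suboptimality]}} The output satisfies
\[
0\le\E[f(\bs x_K)-f^*]\le\frac{392(\delta+\sigma)B^2}{K^2}+\frac12\Gamma\Bigl(\frac K{14}\Bigr)+\frac{784LB^2}{H^2K^2}+\frac{49\nu B}{\sqrt{HK}} .
\]
{\rm(ii) \textbf{[Feasibility]}} We have $x_{i,k}\in X_i$ for all $i\in[m]$ and $k\ge1$.

\noindent{\rm(iii) \textbf{[Communication Complexity]}} For every $\epsilon>0$, one can choose $K$ and $H$ so that $\E[f(\bs x_K)-f^*]\le\epsilon$, with
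\[
R=\mathcal O(1+R_\epsilon),\qquad HR=\mathcal O\bigl(R+\sqrt{LB^2/\epsilon}+\nu^2B^2/\epsilon^2\bigr).
\]
{\rm(iv) \textbf{[Fixed Local Budget]}} Suppose Algorithm~\ref{alg:out} is replaced by the minibatch method of Proposition~\ref{prop:mb} when $\nu B/\sqrt{HR}>LB^2/R^2$. The resulting $(R,H)$-algorithm has expected suboptimality
\[
\mathcal O\Bigl(\frac{(\delta+\sigma)B^2}{R^2}+\Gamma\Bigl(\frac R{28}\Bigr)+\frac{LB^2}{H^2R^2}+\frac{\nu B}{\sqrt{mHR}}+\min\Bigl\{\frac{LB^2}{R^2},\frac{\nu B}{\sqrt{HR}}\Bigr\}\Bigr).
\]
All hidden constants are absolute.
\end{theorem}

\begin{theorem}\label{thm:low}
Fix $m\ge2$, $L,B>0$, $\nu\ge0$, $0\le\delta\le L/2$, and $0<\mu\le\sigma$. Let $\mathcal P$ be the class of instances of~\eqref{P}, in any dimension, that have weights in $[\mu,\sigma]$, satisfy Assumptions~\ref{a1}--\ref{a3} and~\eqref{eq:delta}, and have a solution with $\|\bs x^*\|\le B$. There is an absolute constant $c>0$ such that the following hold for all $R,H\ge1$.

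\noindent{\rm(i) \textbf{[Fixed Local Budget]}} For every $(R,H)$-algorithm, some instance in $\mathcal P$ has
\begin{align*}
\E[f(\hat{\bs x})-f^*]\ge c\Bigl(&\frac{(\delta+\sigma)B^2}{R^2}+\Gamma(11R)+\frac{LB^2}{H^2R^2}\\
&+\frac{\nu B}{\sqrt{mHR}}+\min\Bigl\{\frac{LB^2}{R^2\log^2m},\frac{\nu B}{\sqrt{HR}}\Bigr\}\Bigr).
\end{align*}
{\rm(ii) \textbf{[Communication Complexity]}} An $(R,H)$-algorithm with expected suboptimality at most $\epsilon$ on all of $\mathcal P$ must have $R\ge cR_\epsilon$. This holds however large $H$ is, and even if $\nu=0$.
\end{theorem}

\begin{remark}
Theorem~4.4 of~\cite{EBY} assumes finiteness of three constants $Q,M_f,M_\sigma$ attached to the minimizers of the penalized problems. We do not use $M_f$ or $M_\sigma$. Cluster points of those minimizers, as the penalty grows, solve~\eqref{P}, so one may take $B^2=Q/m$. Thus the round complexity falls from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-1/2})$, while each agent still draws $\mathcal O(\epsilon^{-2})$ samples. The infeasibility and the negative objective gap bounded in parts (ii) and (iii) of that theorem become zero. If $\nu>0$, Theorem~\ref{thm:low}(i) shows that a better exponent than $\epsilon^{-2}$ requires $H$ to grow as $\epsilon$ decreases.
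\end{remark}

\begin{remark}
We always have $R_\epsilon=\mathcal O(\sqrt{(L+\sigma)B^2/\epsilon})$, which is the accelerated minibatch bound. As $\epsilon\to0$, the ratio of that bound to $R_\epsilon$ tends to $\sqrt{(L+\sigma)/(\delta+\sigma)}$, which can be arbitrarily large. For another example, let $\Lambda=LB^2/\epsilon\ge2$ and $\delta\le\sigma=\mu=L/\sqrt\Lambda$. The number of rounds then drops from $\Lambda^{1/2}$ to $\Lambda^{1/4}\log\Lambda$. Without constraints, $\mathcal O(\sqrt{\delta B^2/\epsilon})$ rounds suffice with exact gradients~\cite{SDANE}. The rest of $R_\epsilon$ is therefore the cost of the private constraints.
\end{remark}

\section{Convergence Analysis}

We first analyze the algorithms and then construct the hard instances. The two theorems are proved at the end of the section. Gradients are Lipschitz and projections are nonexpansive, so all iterates are square integrable. Recall that a convex $L$-smooth function $\varphi$ satisfies~\cite[Theorem 2.1.5]{Nes}
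\begin{equation}\label{eq:coco}
\varphi(u)\ge\varphi(u')+\ip{\nabla\varphi(u')}{u-u'}+\tfrac1{2L}\|\nabla\varphi(u)-\nabla\varphi(u')\|^2 .
\end{equation}

\begin{lemma}\label{lem:delta}
If all $f_i$ are convex and $L$-smooth, then~\eqref{eq:delta} holds with $\delta=L/2$.
\end{lemma}
\begin{proof}
Let $D_i=\nabla f_i(x)-\nabla f_i(y)$. Adding two copies of~\eqref{eq:coco} gives $\|D_i\|^2\le L\ip{D_i}{x-y}$. Equivalently, $\|D_i-\frac L2(x-y)\|\le\frac L2\|x-y\|$. The claim follows because $\bar D$ minimizes $u\mapsto\sum_i\|D_i-u\|^2$.
\end{proof}

The next lemma is the usual analysis of accelerated dual averaging, stated so that the lower model is retained.

\begin{lemma}\label{lem:ada}
Let $\varphi$ be convex and $L$-smooth on a Euclidean space, with unbiased stochastic gradients of variance at most $\nu^2$. Let $C$ be nonempty, closed, and convex, and let $\lambda\ge8L/T^2$. Then Algorithm~\ref{alg:in} returns $d\in C$, and $w$ minimizes $\ip{g+q}{u}+\lambda\|u\|^2$ over $u\in C$. Moreover, there are a random vector $\zeta$, a random scalar $\omega$, and a random affine function $\ell\le\varphi$ with slope $g-\zeta$ such that
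\begin{equation}\label{eq:cert}
\varphi(d)+\ip qd+\tfrac\lambda2\|d\|^2\le\ell(u)+\ip{\zeta+q}{u}+\lambda\|u\|^2+\omega\qquad\text{for all }u\in C,
\end{equation}
and $\E\zeta=0$, $\E\|\zeta\|^2\le\frac{4\nu^2}{3T}$, $\E\omega\le\frac{4\nu^2}{3\lambda T}$.
\end{lemma}
\begin{proof}
Since $\theta_1=1$, the point $d$ is a convex combination of $w_1,\dots,w_T\in C$. With $\beta_0=0$, the weights satisfy
\[
\beta_t=\beta_{t-1}+b_t,\qquad\beta_T=1,\qquad\theta_t=\frac{b_t}{\beta_t},\qquad\frac{b_t^2}{\beta_t}\le\frac4{T^2},\qquad\sum_tb_t^2\le\frac4{3T}.
\]
Let $\ell_t$ be the linearization of $\varphi$ at $s_t$, and let $\Delta_t=\tilde g_t-\nabla\varphi(s_t)$. Put $J(u)=\ip qu+\frac\lambda2\|u\|^2$, $\Phi=\varphi+J$, and
\[
M_t(u)=\tfrac\lambda2\|u\|^2+\sum_{j\le t}b_j\bigl[\ell_j(u)+J(u)+\ip{\Delta_j}{u-w_{j-1}}\bigr].
\]
Each $M_t$ is $\lambda$-strongly convex. For $t\ge1$ its minimizer over $C$ is $w_t$, and $w_0$ minimizes $M_0$ over the whole space. Hence
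\[
M_t(w_t)\ge M_{t-1}(w_{t-1})+\tfrac\lambda2\|w_t-w_{t-1}\|^2+b_t\bigl[\ell_t(w_t)+J(w_t)+\ip{\Delta_t}{w_t-w_{t-1}}\bigr].
\]
Since $d_t-s_t=\theta_t(w_t-w_{t-1})$ and $Lb_t^2/(2\beta_t)\le\lambda/4$, smoothness and convexity give
\[
\beta_t\Phi(d_t)\le\beta_{t-1}\Phi(d_{t-1})+b_t[\ell_t(w_t)+J(w_t)]+\tfrac\lambda4\|w_t-w_{t-1}\|^2 .
\]
By these two bounds and Young's inequality, $\beta_t\Phi(d_t)-M_t(w_t)$ increases by at most $b_t^2\|\Delta_t\|^2/\lambda$ at step $t$. It starts at zero, so $\Phi(d)\le M_T(u)+\frac1\lambda\sum_tb_t^2\|\Delta_t\|^2$ for all $u\in C$. This is~\eqref{eq:cert} with
\[
\ell=\sum_tb_t\ell_t,\qquad\zeta=\sum_tb_t\Delta_t,\qquad\omega=\sum_t\Bigl(\frac{b_t^2}\lambda\|\Delta_t\|^2-b_t\ip{\Delta_t}{w_{t-1}}\Bigr).
\]
The moment bounds hold because the $\Delta_t$ are martingale differences.
\end{proof}

The following lemma is the main step. Note that $L$ does not appear in the coefficient of $\|\bar v\|^2$.

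\begin{lemma}\label{lem:key}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\lambda\ge\max\{4(\delta+\sigma),8L/H^2\}$. In iteration $k$ of Algorithm~\ref{alg:out}, every $\bs u\in X$ satisfies
\begin{align*}
f(\bs u)\ge{}&f(\bs x_{k+1})+\ip{\bs v}{\bs u-\bs y_k}+\frac\mu2\|(\bs u-\bs y_k)^\perp\|^2\\
&+\frac{\|\bar v\|^2}{4\lambda}+\frac{\|\bs v^\perp\|^2}{18(L+\lambda)}-\ip{\bar\zeta}{\bar u-\bar y_k}-W_k .
\end{align*}
Here $\bar\zeta$ and $W_k$ do not depend on $\bs u$, and they satisfy $\E[\bar\zeta\mid\mathcal F_k]=0$ and $\E W_k\le6\nu^2/(\lambda H)$.
\end{lemma}
\begin{proof}
Write $\bs y=\bs y_k$, $\varphi_i=f_i(\bar y+\cdot)$, and $\bs q=\bs c+\bs p$. Apply Lemma~\ref{lem:ada} to each agent, conditionally on $\mathcal F_k$ and the first round. This yields $\ell_i,\zeta_i,\omega_i$. Put $\kappa_i=h_i-\nabla f_i(\bar y)$, so that $\E\|\bs\kappa\|^2\le\nu^2/H$.

\emph{Step 1: a lower model of $f$ on $X$.}
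Optimality of $w_i$ gives $\ip{g_i+q_i+2\lambda w_i}{u_i-y_i-w_i}\ge0$. Also $g_i+q_i+2\lambda w_i=\bar g+p_i-v_i$. Averaging over $i$, we get
\[
\ip{\bar g}{\bar u-\bar y}+\ip{\bs p}{\bs u-\bs y}\ge\ip{\bs v}{\bs u-\bs y}+\ip{\bs g+\bs q}{\bs w}+2\lambda\|\bs w\|^2 .
\]
From $\ell_i\le\varphi_i$ and~\eqref{eq:psi},
\[
f(\bs u)\ge\frac1m\sum_i\ell_i(0)+\ip{\bar g-\bar\zeta}{\bar u-\bar y}+\psi(\bs y)+\ip{\bs p}{\bs u-\bs y}+\frac\mu2\|(\bs u-\bs y)^\perp\|^2 .
\]
Inequality~\eqref{eq:cert} at the points $w_i$ gives
\[
\frac1m\sum_i\ell_i(0)+\ip{\bs g+\bs q}{\bs w}+\lambda\|\bs w\|^2\ge\frac1m\sum_i\varphi_i(d_i)+\ip{\bs q}{\bs d}+\frac\lambda2\|\bs d\|^2-\bar\omega .
\]
We combine these three bounds with $f(\bs x_{k+1})=\frac1m\sum_i\varphi_i(\bar d)+\psi(\bs y)+\ip{\bs p}{\bs d}+\psi(\bs d)$. The result is
\begin{equation}\label{eq:model}
f(\bs u)\ge f(\bs x_{k+1})+\ip{\bs v}{\bs u-\bs y}+\tfrac\mu2\|(\bs u-\bs y)^\perp\|^2-\ip{\bar\zeta}{\bar u-\bar y}+S,
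\end{equation}
where
\[
S=\frac1m\sum_i[\varphi_i(d_i)-\varphi_i(\bar d)]+\ip{\bs c}{\bs d}-\psi(\bs d)+\frac\lambda2\|\bs d\|^2+\lambda\|\bs w\|^2-\bar\omega .
\]

\emph{Step 2: a lower bound on $S$.} Define
\[
\alpha_i=\nabla\varphi_i(d_i)-\nabla\varphi_i(\bar d),\qquad e_i=\nabla\varphi_i(\bar d)-\nabla F(\bar y+\bar d)+c_i .
\]
Then $e_i=\nabla(f_i-F)(\bar y+\bar d)-\nabla(f_i-F)(\bar y)-(\kappa_i-\bar\kappa)$. Hence $\|\bs e\|\le\delta\|\bar d\|+\|\bs\kappa\|$ by~\eqref{eq:delta}. By~\eqref{eq:coco} and $\bar c=0$,
\[
\frac1m\sum_i[\varphi_i(d_i)-\varphi_i(\bar d)]+\ip{\bs c}{\bs d}\ge\ip{\bs e}{\bs d^\perp}+\frac{\|\bs\alpha\|^2}{2L}.
\]
Furthermore,
\[
\delta\|\bar d\|\|\bs d^\perp\|+\psi(\bs d)\le\tfrac{\delta+\sigma}2\|\bs d\|^2\le\tfrac\lambda8\|\bs d\|^2,\qquad
\|\bs\kappa\|\|\bs d^\perp\|\le\tfrac\lambda8\|\bs d\|^2+\tfrac2\lambda\|\bs\kappa\|^2 .
\]
Since $\lambda\|\bar w\|^2=\|\bar v\|^2/(4\lambda)$, it follows that
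\begin{equation}\label{eq:S}
S\ge\frac{\|\bar v\|^2}{4\lambda}+S'-\frac2\lambda\|\bs\kappa\|^2-\bar\omega,\qquad
S'\triangleq\frac{\|\bs\alpha\|^2}{2L}+\frac\lambda4\|\bs d\|^2+\lambda\|\bs w^\perp\|^2 .
\end{equation}

\emph{Step 3: $S'$ controls $\bs v^\perp$.}
Let $\chi_i=g_i-\zeta_i-\nabla\varphi_i(d_i)$. The function $\varphi_i-\ell_i$ is nonnegative and $L$-smooth on $\R^n$, and its gradient at $d_i$ is $-\chi_i$. Using this and then~\eqref{eq:cert} at the point $d_i$, we obtain
\begin{equation}\label{eq:chi}
\frac{\|\chi_i\|^2}{2L}\le\varphi_i(d_i)-\ell_i(d_i)\le\frac\lambda2\|d_i\|^2+\ip{\zeta_i}{d_i}+\omega_i\le\lambda\|d_i\|^2+\frac{\|\zeta_i\|^2}{2\lambda}+\omega_i .
\end{equation}
The definitions give $-\bs v^\perp=(\bs\alpha+\bs\chi+\bs\zeta)^\perp+\bs e+2\lambda\bs w^\perp$. Therefore
\[
\|\bs v^\perp\|\le\|\bs\alpha\|+\|\bs\chi\|+\|\bs\zeta\|+\|\bs\kappa\|+\tfrac\lambda4\|\bs d\|+2\lambda\|\bs w^\perp\| .
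\]
Apply the Cauchy--Schwarz inequality to these six terms with weights $2L,16L,\lambda,\lambda,\lambda/2,4\lambda$. The weights sum to at most $18(L+\lambda)$. Together with~\eqref{eq:chi}, this gives
\begin{align*}
\frac{\|\bs v^\perp\|^2}{18(L+\lambda)}
&\le\frac{\|\bs\alpha\|^2}{2L}+\frac{\|\bs\chi\|^2}{16L}+\frac{\|\bs\zeta\|^2+\|\bs\kappa\|^2}{\lambda}+\frac\lambda8\|\bs d\|^2+\lambda\|\bs w^\perp\|^2\\
&\le S'+\frac{17\|\bs\zeta\|^2}{16\lambda}+\frac{\|\bs\kappa\|^2}\lambda+\frac{\bar\omega}8 .
\end{align*}
Substituting into~\eqref{eq:S} and~\eqref{eq:model} proves the claim with
$W_k=\frac3\lambda\|\bs\kappa\|^2+\frac{17}{16\lambda}\|\bs\zeta\|^2+\frac98\bar\omega$.
Indeed, $\E W_k\le(3+\frac{17}{12}+\frac32)\frac{\nu^2}{\lambda H}\le\frac{6\nu^2}{\lambda H}$.
\end{proof}

\begin{lemma}\label{lem:A}
If $\lambda\ge4\mu$, then $B^2/A_K\le\max\{196\lambda B^2/K^2,\ \Gamma(K/14)\}$.
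\end{lemma}
\begin{proof}
Put $t_k=\sqrt{A_k}$. Since $a_k=\sqrt{\gamma_k}\,t_{k+1}$, we have $t_{k+1}-t_k=a_k/(t_{k+1}+t_k)\ge\sqrt{\gamma_k}/2$. Define
\[
\Psi(t)=\sqrt\lambda\,t+\sqrt{L/\mu}\,\arsinh(\sqrt\mu\,t),\qquad\text{so that}\qquad\Psi'(t)=\sqrt\lambda+\sqrt{\frac{L}{1+\mu t^2}} .
\]
The definition of $\gamma_k$ gives $\sqrt{\gamma_k}\,\Psi'(t_k)\ge1/3$. For $0\le s\le\sqrt{\gamma_k}/2$ we have $\sqrt\mu\,s\le1/12$, and hence
\[
\sqrt{1+\mu(t_k+s)^2}\le\sqrt{1+\mu t_k^2}+\sqrt\mu\,s\le\tfrac{13}{12}\sqrt{1+\mu t_k^2}.
\]
Thus $\Psi'(t_k+s)\ge\frac{12}{13}\Psi'(t_k)$ on this range, and $\Psi(t_{k+1})-\Psi(t_k)\ge\frac{12}{13}\cdot\frac16\ge\frac17$. So $\Psi(t_K)\ge K/7$, and one of the two terms of $\Psi(t_K)$ is at least $K/14$. The two cases give the two bounds.
\end{proof}

\begin{proposition}\label{prop:out}
Under the hypotheses of Lemma~\ref{lem:key}, if $\E\|\bs x_0-\bs x^*\|^2\le B^2$, then
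\[
\E[f(\bs x_K)-f^*]\le\frac{B^2}{2A_K}+\frac{6K\nu^2}{\lambda H}.
\]
\end{proposition}
\begin{proof}
With the norms~\eqref{eq:norm}, let $V_k=A_k(f(\bs x_k)-f^*)+\frac12\|\bs x^*-\bs z_k\|_k^2$. The point $\bs z_{k+1}$ minimizes
\[
\Xi(\bs z)=a_k\ip{\bs v}{\bs z-\bs z_k}+\tfrac{a_k\mu}2\|(\bs z-\bs y_k)^\perp\|^2+\tfrac12\|\bs z-\bs z_k\|_k^2 ,
\]
whose quadratic part is $\frac12\|\cdot\|_{k+1}^2$. We bound $\Xi(\bs z_{k+1})$ from below by dropping the middle term and minimizing the other two. This gives
\begin{equation}\label{eq:z}
\Xi(\bs x^*)\ge\frac12\|\bs x^*-\bs z_{k+1}\|_{k+1}^2-\frac{a_k^2}2\Bigl(\|\bar v\|^2+\frac{\|\bs v^\perp\|^2}{1+\mu A_k}\Bigr).
\end{equation}
Now use Lemma~\ref{lem:key} at $\bs x_k$ with weight $A_k$, and at $\bs x^*$ with weight $a_k$. This is allowed because $A_0=0$ and, by Lemma~\ref{lem:ada}, $\bs x_k\in X$ for $k\ge1$. Since $A_k(\bs x_k-\bs y_k)+a_k(\bs x^*-\bs y_k)=a_k(\bs x^*-\bs z_k)$, we obtain
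\begin{align*}
V_k\ge{}&A_{k+1}(f(\bs x_{k+1})-f^*)+\Xi(\bs x^*)+A_{k+1}\Bigl(\frac{\|\bar v\|^2}{4\lambda}+\frac{\|\bs v^\perp\|^2}{18(L+\lambda)}\Bigr)\\
&-a_k\ip{\bar\zeta}{\bar x^*-\bar z_k}-A_{k+1}W_k .
\end{align*}
We have $a_k^2=\gamma_kA_{k+1}$, $\gamma_k\le\frac1{2\lambda}$, and $\frac{\gamma_k}{1+\mu A_k}\le\frac1{9(L+\lambda)}$. After inserting~\eqref{eq:z}, the terms in $\bs v$ therefore have a nonnegative sum. Taking expectations yields $\E V_{k+1}\le\E V_k+6A_{k+1}\nu^2/(\lambda H)$. Sum over $k$, and use $\E V_0\le B^2/2$ and $A_{k+1}\le A_K$.
\end{proof}

The next bound is the minibatch benchmark. Up to constants it is due to Lan~\cite{Lan}, and we include the short derivation for completeness.

\begin{proposition}\label{prop:mb}
Under the assumptions of Theorem~\ref{thm:up}, there is a $(2K,H)$-algorithm with expected suboptimality at most $8(L+\sigma)B^2/K^2+3\nu B/\sqrt{mHK}$.
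\end{proposition}
\begin{proof}
Run $\mathrm{ADA}(f(\bs x_0+\cdot),X-\bs x_0,0,\lambda',K)$ on block vectors, and output $\bs x_0+\bs d$. Each step takes two rounds. The first computes $\nabla\psi$ and estimates $\nabla F$ from $H$ samples per agent. The second projects blockwise and averages the results. The function $f$ is $(L+\sigma)$-smooth, and the gradient estimate has variance at most $\nu^2/(mH)$. By~\eqref{eq:cert} at $\bs x^*-\bs x_0$, the expected gap is at most $\lambda'B^2+4\nu^2/(3\lambda'mHK)$. Take $\lambda'=8(L+\sigma)/K^2+\nu/(B\sqrt{mHK})$.
\end{proof}

We turn to the hard instances. Let $G_1,G_2\subset[m]$ be disjoint sets of size $\lfloor m/2\rfloor$, and put $\varrho=\lfloor m/2\rfloor/m\ge1/3$. If $m$ is odd, we call the remaining agent \emph{idle}. Fix an integer $N\ge2$ and numbers $s,\tau>0$. Let $U=[u_1,\dots,u_N]$ be a uniformly random orthonormal frame in $\R^n$. For $x\in\R^n$, write $x[j]=\ip{u_j}{x}$ for $j\in[N]$, and set $x[0]=s$. \emph{Link $j$} is the constraint
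\[
|x[j]-x[j-1]|\le2\tau .
\]
Let $C_1$ be the set of points of norm at most $B$ that satisfy all odd links. Let $C_2$ be the analogous set for the even links. Both sets are compact and convex, and $s$ will be chosen so that they are nonempty.

\begin{lemma}\label{lem:hide}
Consider a randomized procedure with $N-1$ rounds, in which answers are shared only between rounds. Suppose its only access to $U$ is that each agent in $G_\iota$, $\iota\in\{1,2\}$, makes at most $M$ adaptive projections onto $C_\iota$ per round. If $n\ge N+2mMN^2B^2/\tau^2$, then with probability at least $1/2$ every answer $x$ satisfies $|x[N]|\le\tau$.
\end{lemma}
\begin{proof}
Consider a modified run with the same seed, in which all links $j>r$ are deleted from $C_1$ and $C_2$ during round $r$. Take an answer $x$ given in round $r$ to an agent in $G_\iota$. Let $k\in\{r-1,r\}$ have the parity of $\iota$. By induction, the answers of earlier rounds depend only on the seed and $u_1,\dots,u_{r-1}$. The agent's current set depends only on $u_1,\dots,u_k$. Hence $x$ is a function of the seed and $u_1,\dots,u_k$, and $\|x\|\le B$.

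Given these variables, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $n-k$. By Markov's inequality, $\mathbb P(|x[j]|>\tau)\le B^2/(\tau^2(n-N))$. There are at most $mMN$ answers. So with probability at least $1/2$, every answer satisfies $|x[j]|\le\tau$ for all $j$ above its index $k$.

The links deleted from the agent's set have index at least $k+2$, so they involve only coordinates above $k$. On this event, each answer therefore lies in the true set $C_\iota$. It is the projection onto a superset of $C_\iota$, so it is also the projection onto $C_\iota$. The true run and the modified run thus coincide. Finally, $k\le r<N$.
\end{proof}

For vectors in $\R^N$, we define links using the standard coordinates. Let $P_\tau$ be the set of pairs $(p,q)\in\R^N\times\R^N$ such that $\|p\|,\|q\|\le B$, the vector $p$ satisfies the odd links, $q$ satisfies the even links, and $|p[N]|,|q[N]|\le\tau$. This set does not depend on $n$.

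\begin{lemma}\label{lem:chain}
{\rm(a)} Let $s=B/\sqrt N$. For all small $\tau>0$, we have $\|p-q\|^2\ge B^2/(2N^2)$ on $P_\tau$.

\noindent{\rm(b)} Let $\eta,\vartheta>0$ satisfy $\cosh\vartheta=1+1/\eta$, and put $E(p,q)=\eta\|p-q\|^2+\|p\|^2+\|q\|^2$. There are $s>0$ and a pair $(p^\circ,q^\circ)$ that satisfies the respective links with $\tau=0$ and has $E(p^\circ,q^\circ)=B^2$. For this $s$ and all small $\tau>0$,
\[
E(p,q)\ge B^2+\frac{B^2}{2\sinh^2(N\vartheta)}\qquad\text{on }P_\tau .
\]
\end{lemma}
\begin{proof}
The compact sets $P_\tau$ decrease to $P_0$ as $\tau\downarrow0$. It therefore suffices to prove both bounds with strict inequality on $P_0$. Pairs that satisfy the links with $\tau=0$ correspond to sequences $(t_0,\dots,t_N)$ with $t_0=s$, through
\[
(p[j],q[j])=(t_{j-1},t_j)\ \text{ for odd }j,\qquad(p[j],q[j])=(t_j,t_{j-1})\ \text{ for even }j .
\]
On $P_0$ we have $t_N=0$. Then $\|p-q\|^2=\sum_j(t_{j-1}-t_j)^2\ge s^2/N$, which proves (a).

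For (b), the function $E$ becomes the positive definite quadratic form
\[
E=\eta\sum_{j=1}^N\bigl[(t_{j-1}^2+t_j^2)\cosh\vartheta-2t_{j-1}t_j\bigr].
\]
Stationarity in $t_j$ for $0<j<N$ reads $t_{j-1}+t_{j+1}=2t_j\cosh\vartheta$. Stationarity in $t_N$ reads $t_{N-1}=t_N\cosh\vartheta$. So the minimizers with $t_N$ free and with $t_N=0$ are, respectively,
\[
t_j=s\,\frac{\cosh((N-j)\vartheta)}{\cosh(N\vartheta)}\qquad\text{and}\qquad t_j=s\,\frac{\sinh((N-j)\vartheta)}{\sinh(N\vartheta)} .
\]
In both cases, Euler's identity gives $E=\frac12t_0\,\partial E/\partial t_0=\eta s(s\cosh\vartheta-t_1)$. The two minima are thus $\eta s^2\sinh\vartheta\tanh(N\vartheta)$ and $\eta s^2\sinh\vartheta\coth(N\vartheta)$. Choose $s$ so that the first equals $B^2$, and let $(p^\circ,q^\circ)$ be the corresponding pair. The second then equals $B^2\coth^2(N\vartheta)=B^2+B^2/\sinh^2(N\vartheta)$.
\end{proof}

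\begin{proposition}\label{prop:low}
For every $(R,H)$-algorithm and each quantity below, there is an instance in $\mathcal P$ with exact gradients on which $\E[f(\hat{\bs x})-f^*]$ is at least that quantity:
\[
\text{\rm(a) }\frac{\sigma B^2}{432R^2},\qquad
\text{\rm(b) }\frac{\Gamma(11R)}{24}\ \text{ if }L\ge2\mu,\qquad
\text{\rm(c) }\frac{\delta B^2}{216R^2},\qquad
\text{\rm(d) }\frac{LB^2}{288H^2R^2}.
\]
\end{proposition}
\begin{proof}
In each case we take $s$ and $\tau$ from Lemma~\ref{lem:chain}, and then $n$ from Lemma~\ref{lem:hide}. We show that the gap is at least twice the stated quantity on the event of Lemma~\ref{lem:hide}. The gap is always nonnegative, so averaging over $U$ yields a fixed instance with the stated bound.

In (a)--(c), let $N=R+2\le3R$ and $M=H$. In (a), (c), and (d), let $s=B/\sqrt N$. In those three cases, $s\sum_ju_j$ has norm $B$ and lies in $C_1\cap C_2$. Placing this point in every block will give a solution of norm $B$, with $f^*=0$.

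(a) Take $f_i=0$ and $\sigma_i=\sigma$. Let $X_i=C_\iota$ for $i\in G_\iota$, and $X_i=\R^n$ for an idle agent. Append a round in which each agent projects its output block. The output is feasible, so the answers are the blocks themselves. Let $p$ and $q$ be the means of the output blocks over $G_1$ and $G_2$. On the event of Lemma~\ref{lem:hide}, convexity gives $(U^\top p,U^\top q)\in P_\tau$. By Jensen's inequality and Lemma~\ref{lem:chain}(a),
\[
f(\hat{\bs x})\ge\frac{\sigma\varrho}2\bigl(\|p-\bar{\hat x}\|^2+\|q-\bar{\hat x}\|^2\bigr)\ge\frac\sigma{12}\|p-q\|^2\ge\frac{\sigma B^2}{24N^2}.
\]

(b) Take $f_i=\frac L2\|\cdot\|^2$ and $\sigma_i=\mu$. Let $X_i=C_1$ on $G_1$, $X_i=-C_2$ on $G_2$, and $X_i=\{0\}$ for an idle agent. We use Lemma~\ref{lem:chain}(b) with $\eta=\varrho(L-\mu)/\mu\ge L/(6\mu)$. Since $\|p^\circ\|^2+\|q^\circ\|^2\le B^2$, we have $Up^\circ\in C_1$ and $Uq^\circ\in C_2$. A solution exists by compactness, and its norm is at most $B$.

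For $\bs x\in X$, let $p$ and $-q$ be the means of the blocks over $G_1$ and $G_2$. Then $\bar x=\varrho(p-q)$, and
\[
f(\bs x)=\frac{L-\mu}2\|\bar x\|^2+\frac\mu2\|\bs x\|^2\ge\frac{\mu\varrho}2E(U^\top p,U^\top q).
\]
Equality holds when the blocks equal $Up^\circ$ on $G_1$ and $-Uq^\circ$ on $G_2$. Hence $f^*\le\mu\varrho B^2/2$. A projection onto $-C_2$ amounts to one projection onto $C_2$. Appending a round as in (a), we find that on the event of Lemma~\ref{lem:hide},
\[
f(\hat{\bs x})-f^*\ge\frac{\mu\varrho B^2}{4\sinh^2(N\vartheta)}\ge\frac{\Gamma(11R)}{12}.
\]
The last step uses $\vartheta^2\le2/\eta\le12\mu/L$ and $3\sqrt{12}\le11$.

(c) Take $X_i=\R^n$ and $\sigma_i=\sigma$. Let $f_i=\delta\dist^2(\cdot,C_\iota)$ for $i\in G_\iota$, and $f_i=0$ for an idle agent. These losses are convex and $2\delta$-smooth, with $2\delta\le L$. They satisfy~\eqref{eq:delta} by Lemma~\ref{lem:delta}. Each gradient $2\delta(x-\Pi_{C_\iota}[x])$ is determined by one projection. Append a round that computes $p=\Pi_{C_1}[\bar{\hat x}]$ and $q=\Pi_{C_2}[\bar{\hat x}]$. On the event of Lemma~\ref{lem:hide},
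\[
f(\hat{\bs x})\ge\delta\varrho\bigl(\|\bar{\hat x}-p\|^2+\|\bar{\hat x}-q\|^2\bigr)\ge\frac\delta6\|p-q\|^2\ge\frac{\delta B^2}{12N^2}.
\]

(d) Take $X_i=\R^n$, $\sigma_i=\sigma$, and the common $L$-smooth loss $f_i=\frac L4(\dist^2(\cdot,C_1)+\dist^2(\cdot,C_2))$. Group the $t$-th gradient queries of all agents in a given round into one stage. There are $HR$ stages. Each can be simulated by one round of Lemma~\ref{lem:hide} with $M=m$. Set $N=HR+2\le3HR$, and append a round as in (c). On the event of that lemma, $f(\hat{\bs x})\ge\frac L8\|p-q\|^2\ge LB^2/(16N^2)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:up}.}
Lemma~\ref{lem:ada} gives $d_i\in X_i-y_{i,k}$. This proves (ii) and the left inequality in (i). Proposition~\ref{prop:out} and Lemma~\ref{lem:A} give
\[
\E[f(\bs x_K)-f^*]\le\frac{98\lambda B^2}{K^2}+\frac12\Gamma\Bigl(\frac K{14}\Bigr)+\frac{6K\nu^2}{\lambda H}.
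\]
For the chosen $\lambda$, the last term is at most $24\nu B/\sqrt{HK}$. Expanding the first term proves (i).

For (iii), note that $\log(1+t)\le\arsinh t\le2\log(1+t)$ for $t\ge0$. Hence $\Gamma(K/14)\le\epsilon$ whenever $K\ge28R_\epsilon$. Take
\[
K=\lceil C_0R_\epsilon\rceil,\qquad H=\bigl\lceil C_0\bigl(\sqrt{LB^2/\epsilon}+\nu^2B^2/\epsilon^2\bigr)/K\bigr\rceil .
\]
For a large absolute constant $C_0$, each of the other three terms in (i) is at most $\epsilon/6$. Part (iv) follows from (i) when $\nu B/\sqrt{HR}\le LB^2/R^2$, and from Proposition~\ref{prop:mb} otherwise.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:low}.}
For (i), it suffices to give one instance for each term. Proposition~\ref{prop:low} covers the terms without $\nu$, except for $\Gamma(11R)$ when $L<2\mu$. In that case $\Gamma(11R)\le LB^2/(121R^2)\le\sigma B^2/R^2$, so part (a) applies. The two remaining terms vanish if $\nu=0$, so assume $\nu>0$.

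The term $\nu B/\sqrt{mHR}$ follows from the standard two-point argument. Take $n=1$, $X_i=[-B,B]$, and $f_i(x)=\pm\theta x$ with a common sign, where $\theta=\nu/(2\sqrt{mHR})$. Add $\mathcal N(0,\nu^2)$ noise to the gradients. The two laws of the transcript have Kullback--Leibler divergence at most $2mHR\theta^2/\nu^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the signs, we therefore have $F(\bar{\hat x})\ge0$ with probability at least $1/4$. Since $f^*=-\theta B$, the expected gap is at least $\theta B/4$.

For the last term we use~\cite[Theorem 1]{WBSS}. That theorem concerns any randomized algorithm in which $m\ge2$ machines make $H$ sequential stochastic gradient queries to a common function in each of $R$ rounds. In every sufficiently large dimension, it provides a convex $L$-smooth function $F$ with a minimizer of norm at most $B$, and an unbiased oracle of variance at most $\nu^2$. On this instance the expected gap is at least an absolute constant times $\min\{LB^2/(R^2\log^2m),\nu B/\sqrt{HR}\}$. Apply it to the output $\bar{\hat x}$, with $f_i=F$ and $X_i=\R^n$. Since $f(\hat{\bs x})-f^*\ge F(\bar{\hat x})-\min F$, part (i) follows.

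For (ii), we may assume $c\le1$ in (i). Then $R\ge\sqrt{c(\delta+\sigma)B^2/\epsilon}$. By concavity of $\arsinh$, we also have
\[
11R\sqrt{\mu/L}\ge\arsinh\sqrt{c\mu B^2/\epsilon}\ge\sqrt c\,\log\bigl(1+\sqrt{\mu B^2/\epsilon}\bigr).
\]
Hence $R\ge\sqrt c\,R_\epsilon/12$. Decreasing $c$ completes the proof.\hfill$\square$

\section{CONCLUSION}

We determined, up to absolute constants, the number of communication rounds needed to compute a feasible $\epsilon$-solution of~\eqref{P}. Local steps remove the smoothness constant from the $\epsilon^{-1/2}$ term, even when the constraint sets are unrelated. Smoothness then enters through a logarithmic term, which cannot be avoided. For a fixed local budget, one noise term in our bounds is matched only up to a factor $\log^2m$. This gap is inherited from the unconstrained problem~\cite{WBSS}, and we do not close it. The method also requires the problem constants as inputs. Adaptive parameter choices and a numerical study are left for future work.

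\begin{thebibliography}{99}\small
\bibitem{EBY} M.~Ebrahimi, D.~Burbano, and F.~Yousefian, ``A locally penalized cross-estimate federated method with guarantees for constrained personalized learning,'' arXiv:2603.19617, 2026.
\bibitem{Lan} G.~Lan, ``An optimal method for stochastic composite optimization,'' \emph{Mathematical Programming}, vol.~133, pp.~365--397, 2012.
\bibitem{DANE} O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{ICML}, 2014.
\bibitem{AS} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{Kov} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari, ``Optimal gradient sliding and its application to optimal distributed optimization under similarity,'' in \emph{NeurIPS}, 2022.
\bibitem{SDANE} X.~Jiang, A.~Rodomanov, and S.~U.~Stich, ``Stabilized proximal-point methods for federated optimization,'' in \emph{NeurIPS}, 2024. arXiv:2407.07084.
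\bibitem{Tov} Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U.~Stich, ``SCAFFOLD under Hessian similarity: Sharp convergence rates,'' arXiv:2610.35663, 2026.
\bibitem{Tian} Y.~Tian, G.~Scutari, T.~Cao, and A.~Gasnikov, ``Acceleration in distributed optimization under similarity,'' in \emph{AISTATS}, 2022.
\bibitem{Han} F.~Hanzely, S.~Hanzely, S.~Horv\'ath, and P.~Richt\'arik, ``Lower bounds and optimal algorithms for personalized federated learning,'' in \emph{NeurIPS}, 2020.
\bibitem{WBSS} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro, ``The min-max complexity of distributed stochastic convex optimization with intermittent communication,'' in \emph{COLT}, 2021. arXiv:2102.01583.
\bibitem{MS} R.~D.~C.~Monteiro and B.~F.~Svaiter, ``An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods,'' \emph{SIAM Journal on Optimization}, vol.~23, pp.~1092--1125, 2013.
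\bibitem{Xiao} L.~Xiao, ``Dual averaging methods for regularized stochastic learning and online optimization,'' \emph{Journal of Machine Learning Research}, vol.~11, pp.~2543--2596, 2010.
\bibitem{CoCoA} M.~Jaggi, V.~Smith, M.~Tak\'a\v{c}, J.~Terhorst, S.~Krishnan, T.~Hofmann, and M.~I.~Jordan, ``Communication-efficient distributed dual coordinate ascent,'' in \emph{NeurIPS}, 2014.
\bibitem{VP} T.~Valkonen and T.~Pock, ``Acceleration of the PDHGM on strongly convex subspaces,'' arXiv:1511.06566, 2015.
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{WS} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\end{thebibliography}

\end{document}
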